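# Inverted Spectra Are Special: Condition-Free Learning That No Norm Can Match

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral optimizers keep the singular vectors of the gradient and replace its singular values. Shumaylov et al. (2026) observed that flat, random and inverted replacements train language models about equally well. We show that in their random feature model, this choice changes the cost of learning by a power of the condition number $\kappa$. First, we prove a lower bound for updates derived from any unitarily invariant norm, Muon included. With mini-batches of logarithmic size, any fixed momentum and any step sizes, they accumulate loss $\tilde\Omega(\sqrt\kappa)$ before reducing the loss by a factor of four. Second, the fully inverted update Freon(1) accumulates $O(1)$ loss on the same problem. With exact gradients it solves Kronecker quadratics in doubly logarithmically many steps, using a schedule that is exactly minimax. Third, every exponent $1/2<c<1$ solves least squares in $\tilde O(\kappa^{(1-c)/(2c)})$ steps, below the $\sqrt\kappa$ barrier of momentum and conjugate gradients. The upper bounds concern layers with at least as many outputs as inputs, and need no alignment between the initialization and the Hessian.

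## 1 Introduction

Muon (Jordan et al., 2024) sets all singular values of a gradient matrix to one. It is usually explained as steepest descent in the spectral norm, or equivalently through a linear minimization oracle (LMO) (Bernstein and Newhouse, 2024; Pethick et al., 2025). Shumaylov et al. (2026) tested this explanation with two updates that come from no norm. Kaon draws the singular values at random. Freon($c$) raises them to the power $1-2c$, which reverses their order when $c>1/2$. Both matched Muon, and the best exponents for GPT-2 lay in the inverted range. The same authors proved that Freon(1) is equivariant under layerwise changes of coordinates.

Theory on quadratics has concentrated on the flat spectrum. Davis and Drusvyatskiy (2025) compare single steps, and Gonon et al. (2026) show that such comparisons can mislead. Ma et al. (2026) obtain condition-free rates for Muon when its dynamics decouple in the eigenbasis of the problem. Shulgin et al. (2026) treat exact line search, and Jawanpuria et al. (2026) treat constant steps. Paquette et al. (2026) and Chen et al. (2026) study Muon under gradient noise.

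None of these works establishes an end-to-end advantage for inversion. Can reversing the order of the singular values achieve something that no norm can? We show that it can.

1. **Every norm pays for conditioning.** Mini-batch noise places the leading singular vector in the direction of high curvature. An order-preserving update must then take its longest step in the worst direction. This gives a polynomial lower bound on the accumulated loss, even if the spectrum is chosen with knowledge of the solution (Theorem 2.1).

2. **Full inversion does not.** Freon(1) converges at rates independent of the feature covariance, with mini-batches (Theorem 2.4) and with label noise (Theorem 2.5). For exact gradients we find its optimal schedule (Theorem 2.3).

3. **Every partial inversion beats acceleration.** With exact gradients, Freon($c$) needs $\tilde O(\kappa^{(1-c)/(2c)})$ steps and no momentum (Theorem 2.6). For the exponents $c=2/3$ and $c=3/4$ used by Shumaylov et al., this is $\kappa^{1/4}$ and $\kappa^{1/6}$.

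Several ingredients are classical. Theorem 2.3 finds the scaled Newton iteration for the polar decomposition (Higham, 1986; Byers and Xu, 2008) inside the training dynamics. Theorem 2.6 uses contraction in Thompson's (1963) metric and a recursive ordering of Chebyshev steps (Lebedev and Finogenov, 1971; Agarwal et al., 2021). Negative step sizes were used for saddle problems by Shugart and Altschuler (2025). A large step that produces alignment appears in Rhee et al. (2026).

## 2 Background and Methods

Throughout, $W\in\mathbb R^{o\times n}$ with $o\ge n$. We write $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Euclidean norm, and $Y^\sharp=Y(Y^\top Y)^{-1}$. The symbol $C_0$ denotes a sufficiently large absolute constant. Proofs are in Appendix B.

For a feature covariance $H\succ0$ with condition number $\kappa$, the excess loss is
$$f(W)=\tfrac12\|Z\|_F^2,\qquad Z=(W-W_*)H^{1/2}.$$
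Its exact gradient is $G=(W-W_*)H$. We put $f_t=f(W_t)$.

In the *stochastic model*, each step draws $b\ge n$ fresh samples $a\sim N(0,H)$ with labels $W_*a+\zeta$, where $\zeta\sim N(0,s^2I)$. The case $s=0$ is the Gaussian random feature model of Shumaylov et al. Put $\nu^2=s^2o/b$. The batch gradient is
$$\widetilde G=YH^{1/2},\qquad Y=ZS+\frac{s}{\sqrt b}\,\Xi J^\top. \tag{1}$$
Here $S=JJ^\top$ is the sample covariance of the whitened features, $J$ is its lower triangular Cholesky factor, and $\Xi$ is a standard Gaussian matrix independent of the features. We use the standard bound (Vershynin, 2018, Theorem 4.6.1)
$$\Pr\big(\|S-I\|>\tfrac1{101}\big)\le\delta\qquad\text{if } b\ge C_0\big(n+\log(2/\delta)\big). \tag{2}$$

**Freon($c$)** is the update
$$W_{t+1}=W_t-\eta_t\,G_t(G_t^\top G_t)^{-c}, \tag{3}$$
with $\widetilde G_t$ in place of $G_t$ in the stochastic model. Scalar normalizations are absorbed into $\eta_t$, which may have either sign. A schedule is *prescribed* if it is fixed before the run.

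### 2.1 A Barrier for the LMO Framework

For $n=2$, consider any method of the form
$$M_t=\sum_{j\le t}w_{t,j}\widetilde G_j=\sum_{i=1}^2\sigma_i\mathbf u_i\mathbf v_i^\top,\qquad W_{t+1}=W_t-\sum_{i=1}^2p_i\mathbf u_i\mathbf v_i^\top, \tag{4}$$
where the middle expression is an SVD with $\sigma_1\ge\sigma_2$.

The weights are fixed before batch $t$ is drawn. They satisfy $w_{t,t}=1$ and $|w_{t,j}|\le\beta^{t-j}$ for some $\beta\in[0,1]$. This covers heavy-ball and Nesterov momentum buffers. The real numbers $p_i$ include the step size. They may depend on $W_*$, on $H$, and on all batches up to the current one.

We limit the amount of inversion by requiring, for some $A\ge1$, that
$$|p_2|\,\sigma_2^\alpha\le A\,|p_1|\,\sigma_1^\alpha\qquad\text{whenever }\sigma_1>\sigma_2. \tag{5}$$
For $\alpha=0$ this means $|p_2|\le A|p_1|$.

**Theorem 2.1 (Lower Bound without Full Inversion).** *Let $H=\operatorname{diag}(1,1/\kappa)$, and let $Z_0$ have orthonormal columns, so that $f_0=1$. Let $\nu\le1$ and $b\ge C_0\log(2\kappa)$. Suppose that a method (4) satisfies (5) with either*

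*(a) $\alpha=0$, or*

*(b) $0<\alpha<1$ and $\beta=\nu=0$.*

*Let $t_*\le\infty$ be the first time that $f_t\le1/4$, and put $\mathcal R=\sum_{t\le t_*}f_t$. With probability at least $1/2$,*
$$\mathcal R>\Lambda:=\frac1{180}\min\left\{\frac{\kappa^{(1-\alpha)/2}}{A},\ \max\left[(1-\beta)\Big(\frac\kappa b\Big)^{1/2},\ \Big(\frac\kappa b\Big)^{1/4}\right]\right\}.$$

**Note.** The LMO of any unitarily invariant norm satisfies (5) with $\alpha=0$ and $A=1$. Otherwise, replacing $(p_1,p_2)$ by $(|p_2|,|p_1|)$ would keep the norm and improve the objective (see also Shumaylov et al., Theorem 2.1). Case (a) also covers Kaon with values in $[1/A,1]$. Case (b) covers Freon($c$) for $1/2<c<1$, with $\alpha=2c-1$.

### 2.2 Full Inversion ($c=1$)

The following is a form of the equivariance theorem of Shumaylov et al.

**Lemma 2.2 (Whitening).** *Let $f(W)=g(Z)$ with $Z=P(W-W_*)Q$, where $P,Q$ are invertible and $P=I$ unless $o=n$. If $Y=\nabla g(Z)$ has full rank, a Freon(1) step maps $Z$ to $Z-\eta Y^\sharp$. The same holds in the stochastic model, with $Y$ as in (1).*

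Indeed, the gradient is $G=P^\top YQ^\top$, so $G^\sharp=P^{-1}Y^\sharp Q^{-1}$.

Equivariance alone does not give convergence: prescribed positive steps fail even in one dimension (Proposition 3.2). We first use *ascent* steps, which equalize the singular values of $Z$. One descent step then removes them all together.

**Theorem 2.3 (Optimal Schedule).** *In Lemma 2.2 let $g(Z)=\frac12\|Z\|_F^2$. Suppose that the singular values of $Z_0$ lie in $[\ell_0,u_0]$, where $0<\ell_0<u_0$. Define*
$$\ell_{t+1}=2\sqrt{\ell_tu_t},\qquad u_{t+1}=\ell_t+u_t.$$
*Take $\eta_t=-\ell_tu_t$ for $t<T-1$, and $\eta_{T-1}=\ell_{T-1}u_{T-1}$. Then*
$$\|Z_T\|\le u_{T-1}-\ell_{T-1}.$$
*No prescribed real schedule of length $T$ has a smaller worst-case error over these initializations. For $\varepsilon\le1/2$, we have $\|Z_T\|\le\varepsilon u_0$ with*
$$T=\log_2\log_2(2u_0/\ell_0)+\log_2\log_2(1/\varepsilon)+O(1).$$

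For example, ten steps suffice when $u_0/\ell_0=10^{16}$ and $\varepsilon=10^{-16}$, whatever $P$ and $Q$ are. Alternating ascent with partial descent makes the method tolerate errors.

**Theorem 2.4 (Mini-Batches and Non-Quadratic Losses).** *For $0<\ell\le u$ there are a prescribed Freon(1) schedule and a time $t_0=O(\log(2u/\ell))$, both depending only on $\ell,u$, with the following properties. Put $\varepsilon_t=C_0u\,(3/4)^{\max(t-t_0,0)}$.*

*(a) In the stochastic model, let $s=0$ and $b\ge C_0(n+\log(2T/\delta))$. If the singular values of $Z_0$ lie in $[\ell,u]$, then with probability at least $1-\delta$ we have $\|Z_t\|\le\varepsilon_t$ for all $t\le T$.*

*(b) In Lemma 2.2, suppose that for all $Z,Z'$,*
$$\|\nabla g(Z)-\nabla g(Z')-(Z-Z')\|\le\tfrac1{100}\|Z-Z'\|.$$
*If the singular values of $\nabla g(Z_0)$ lie in $[\ell,u]$, then $\|\nabla g(Z_t)\|\le\varepsilon_t$ for all $t$.*

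On tall layers, label noise keeps the gradient away from singularity. An ordinary positive step size then suffices.

**Theorem 2.5 (Constant Positive Steps).** *In the stochastic model, let $s>0$, $o\ge2n+2$ and $b\ge C_0n$. For every $H$, every $W_0$ and every constant $\eta>0$, Freon(1) satisfies*
$$\frac1T\sum_{t<T}\mathbb E\min(f_t,\nu^2)\le\frac{9\nu^2f_0}{\eta T}+18n\eta,\qquad \mathbb Ef_T\le f_0+\frac{2n\eta^2T}{\nu^2}.$$

### 2.3 Partial Inversion ($1/2<c<1$)

Lemma 2.2 fails for $c<1$, but part of the preconditioning survives.

**Theorem 2.6 (Beyond the Square-Root Barrier).** *Fix $c\in(1/2,1)$ and $\varepsilon\in(0,1)$. Let $\kappa^{-1}I\preceq H\preceq I$, and suppose that the singular values of $G_0$ lie in $[\ell,u]$ with $\ell>0$. There is a prescribed schedule, depending only on $c,n,\kappa,\ell,u$, for which Freon($c$) with exact gradients reaches $\|G_T\|\le\varepsilon u$ in*
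$$T=O_c\Big(\kappa^{\frac{1-c}{2c}}\Big[\log\frac{u}{\ell\varepsilon}+\log^4(2n\kappa)\Big]\Big)\quad\text{steps.}$$

**Note.** A method that moves in the span of its past gradients has $G_T=G_0\pi(H)$, where $\deg\pi\le T$ and $\pi(0)=1$. Take $n>T$, give $G_0$ orthonormal columns, and include the degree-$T$ Chebyshev extremal points of $[1/\kappa,1]$ among the eigenvalues of $H$. Then
$$\|G_T\|\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^T$$
(Nemirovski and Yudin, 1983). Theorem 2.6 applies to these instances, and its exponent is below $1/2$ for every $c>1/2$.

## 3 Theoretical Observations

### 3.1 The Separation

**Corollary 3.1.** *On the instance of Theorem 2.1, with $o\ge6$, $\nu\in\{0,1\}$ and $b=\lceil C_0\log(2\kappa)\rceil$, each of the following bounds holds with probability at least $1/2$.*

| Update | Accumulated loss $\mathcal R$ |
|---|---|
| Any unitarily invariant LMO, fixed momentum $\beta<1$ | $\tilde\Omega(\kappa^{1/2})$ |
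| Any unitarily invariant LMO, any momentum $\beta\le1$ | $\tilde\Omega(\kappa^{1/4})$ |
| Freon($c$), $1/2<c<1$, no momentum, $\nu=0$ | $\tilde\Omega(\kappa^{1-c})$ |
| Freon(1), signed steps, $\nu=0$ | $O(1)$ |
| Freon(1), constant positive step, $\nu=1$ | $O(1)$ |

The first three rows follow from Theorem 2.1, and the fourth from Theorem 2.4(a) with $\ell=u=1$. For the last, take $\eta=10^{-3}$ and $T=10^6$ in Theorem 2.5. Its first bound is $0.045$, so $t_*<T$ with probability at least $0.82$. Its second bound gives $\mathbb E\sum_{t<T}f_t\le5T$, and Markov's inequality finishes the proof.

### 3.2 The Role of Ascent

**Proposition 3.2.** *Let $c\in(1/2,1]$, $o=n=1$, $H=1$ and $0<\ell<u$. For the update (3) with exact gradients, every prescribed nonnegative schedule has*
$$\sup_{Z_0\in[\ell,u]}|Z_T|\ge(u-\ell)/2\qquad\text{for all }T.$$

Every step of the optimal schedule in Theorem 2.3 increases the loss, except the last. A criterion based on one-step decrease therefore cannot find it. The gain is also large compared with Muon. On the same scalar problem a Muon step at best halves an interval, so a prescribed Muon schedule has worst-case error at least $2^{-T}(u-\ell)$.

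### 3.3 Why the Threshold Is $c=1/2$

The proof of Theorem 2.6 follows a central path, as an interior-point method does. The path consists of the gradients with $G^\top G=x^2H^{1/c}$ for $x>0$. A deviation that couples curvatures $h_i$ and $h_j$ is corrected at a rate governed by
$$\frac{\sinh((2c-1)t)}{\sinh t},\qquad t=\frac1{2c}\log\frac{h_i}{h_j}.$$
For $0<c<1/2$, these numbers vary in magnitude by a factor of order $\kappa$, as the curvatures themselves do. At $c=1/2$ they vanish. For $c>1/2$ they vary by at most $\kappa^{(1-c)/c}$. This form of preconditioning begins exactly where the Schatten norms end.

## 4 Conclusion

In the stochastic random feature model, full inversion removes the dependence on the feature covariance, while every norm-based update pays polynomially in accumulated loss. With exact gradients, every inverted exponent beats the square-root barrier. Appendix A records what these results leave open. If gradient noise can do the work of ascent, as it does in Theorem 2.5, is this why inverted exponents succeed in language models?

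## Appendix A. Limitations

1. **Measure of cost.** Theorem 2.1 bounds accumulated loss. It does not exclude a norm-based method that takes few steps but passes through very large losses. It also does not cover methods that store a preconditioner, such as Shampoo.
2. **Model.** The upper bounds need $o\ge n$, and batches at least proportional to $n$. Apart from Theorem 2.4(b), the losses are quadratic.
3. **Schedules.** Theorems 2.3, 2.4 and 2.6 use negative steps, a full-rank initial gradient and bounds on the initial singular values. Arithmetic is exact. The first phase of Theorem 2.6 can raise the loss by a quasi-polynomial factor.
4. **Sharpness.** We do not claim that the exponents in Theorems 2.1 and 2.6 are optimal.

## Appendix B. Methods Proofs

### B.1 Proof of Theorem 2.1

Write $z_1,z_2$ for the columns of $Z_t$. Let $\tau$ be the first $t$ at which $|z_2|^2\le1/2$ or $\sum_{j\le t}f_j>\Lambda$. Then $\tau\le t_*$, and the event $\{t<\tau\}$ is determined before batch $t$. For $t<\tau$ we have $f_t>1/4$. Hence $\tau\le4\Lambda$, and $\|Z_t\|\le\sqrt{2f_t}\le3f_t$ for $t<\tau$.

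**Step 1: the first column of the buffer dominates.** Put
$$\rho_t=\|Z_t\|+\frac s{\sqrt b}\|\Xi_t\|_F,\qquad R_t=\sum_{j\le t}\beta^{t-j}\rho_j.$$
Call the run *good* if, for every $t<\tau$,

- (i) $\|S_t-I\|\le1/2$;
- (ii) $|M_te_1|\ge3R_t/\sqrt\kappa$.

Since $\tau\le\sqrt\kappa$, (2) and a union bound show that (i) fails with probability at most $1/4$.

For (ii), condition on the past, on $\Xi_t$, and on the first coordinates of the features in batch $t$. Because $J$ is lower triangular, (1) gives
$$M_te_1=(\text{a fixed vector})+S_{21}z_2,\qquad S_{21}\sim N(0,S_{11}/b).$$
If $t<\tau$ and $S_{11}\ge1/2$, the component of this vector along $z_2$ is Gaussian with standard deviation at least $1/(2\sqrt b)$. The number $R_t$ is fixed by the conditioning. Thus (ii) fails with conditional probability at most $5R_t\sqrt{b/\kappa}$.

Next,
$$\mathbb E\sum_{t<\tau}\rho_t\le3\Lambda+4\sqrt2\,\nu\Lambda\le9\Lambda,\qquad \sum_{t<\tau}R_t\le\min\Big(4\Lambda,\frac1{1-\beta}\Big)\sum_{t<\tau}\rho_t.$$
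So the probability that (i) holds throughout and (ii) fails somewhere is at most
$$45\Lambda\min\Big(4\Lambda,\frac1{1-\beta}\Big)\sqrt{b/\kappa}\le\frac14,$$
by the definition of $\Lambda$. The run is therefore good with probability at least $1/2$.

**Step 2: the second column moves slowly.** Fix a good run and $t<\tau$. By (i), $\|Y_j\|\le\frac32\rho_j$ for $j\le t$, so $|M_te_2|\le\frac32R_t/\sqrt\kappa$. Together with (ii), this gives
$$\sigma_1\ge|M_te_1|\ge2|M_te_2|\ge2\sigma_2,\qquad \sigma_1>0.$$
Hence (5) applies. Also $|\mathbf v_1^\top e_2|=|\mathbf u_1^\top M_te_2|/\sigma_1\le1/2$, so $|\mathbf v_1^\top e_1|\ge\sqrt3/2$.

Let $D=\sum_ip_i\mathbf u_i\mathbf v_i^\top$. The new columns are
$$z_1'=z_1-De_1,\qquad z_2'=z_2-\kappa^{-1/2}De_2.$$
Since $\mathbf u_1^\top De_1=p_1\mathbf v_1^\top e_1$, we obtain
$$|p_1|\le1.2\,(\|Z_t\|+\|Z_{t+1}\|). \tag{6}$$

We claim that
$$|\langle z_2,De_2\rangle|\le4A\kappa^{\alpha/2}|p_1|\,\|Z_t\|. \tag{7}$$
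In case (a), this follows from $\|D\|\le A|p_1|$. In case (b), $M_t=Z_tS_tH^{1/2}$, so
$$|\mathbf u_2^\top Z_t|=\sigma_2|\mathbf v_2^\top H^{-1/2}S_t^{-1}|\le2\sqrt\kappa\,\sigma_2.$$
Moreover $\sigma_1\le\frac32\|Z_t\|$ and $\sigma_2\le\frac32\|Z_t\|/\sqrt\kappa$. By (5),
$$|p_2|\,|\mathbf u_2^\top Z_t|\le2\sqrt\kappa\,A|p_1|\sigma_1^\alpha\sigma_2^{1-\alpha}\le3A\kappa^{\alpha/2}|p_1|\,\|Z_t\|.$$
The $p_1$ term of $D$ contributes at most $|p_1|\|Z_t\|$. This proves (7).

Finally, $|z_2|^2-|z_2'|^2\le2\kappa^{-1/2}\langle z_2,De_2\rangle$. Sum this over $t<\tau$, using (6), (7) and $\|Z_t\|^2\le2f_t$:
$$1-|Z_\tau e_2|^2\le39A\kappa^{-(1-\alpha)/2}\sum_{t\le\tau}f_t.$$
If the sum were at most $\Lambda$, the right side would be less than $1/2$. Neither stopping condition would then hold at $\tau$, a contradiction. Hence $\mathcal R\ge\sum_{t\le\tau}f_t>\Lambda$. ∎

### B.2 Proof of Theorem 2.3

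**Upper bound.** By Lemma 2.2, a step keeps the singular vectors of $Z$, up to sign, and maps each singular value $z$ to $|z-\eta/z|$. The map $z\mapsto z+\ell u/z$ sends $[\ell,u]$ onto $[2\sqrt{\ell u},\ell+u]$. On $[\ell,u]$ we also have $|z-\ell u/z|\le u-\ell$. This proves the error bound.

The ratio $r=u/\ell$ and the width $w=u-\ell$ evolve by
$$r'=\frac{1+r}{2\sqrt r},\qquad w'=w\,\frac{\sqrt r-1}{\sqrt r+1}. \tag{8}$$
Since $r'\le\sqrt r$, we have $r\le2$ after $\lceil\log_2\log_2(2u_0/\ell_0)\rceil$ steps. At that point $q=(r-1)/(r+1)\le1/3$. By (8), $q'\le q^2$ and $w'\le qw$. After $j+1$ further steps, $w\le3^{-2^j}u_0$. This gives the step count.

**Optimality.** Take $Z_0$ to be $z$ times a matrix with orthonormal columns, where $z\in[\ell_0,u_0]$. The dynamics are then scalar. Zero steps may be deleted, because the claimed bound decreases with $T$.

Let $I_t$ be the set of possible values at time $t$. If a nondegenerate interval $I_t$ contains $0$ for some $t<T$, then $I_{t+1}$ and all later sets are unbounded. We may therefore assume that this never happens.

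By oddness, write $I_t=[\ell,u]$ with $0<\ell<u$, and let $F(z)=z-\eta_t/z$. Direct calculation gives
$$\frac{F(\ell)+F(u)}2=\frac{\ell+u}{2\sqrt{\ell u}}\,F(\sqrt{\ell u}),$$
$$\frac{\sqrt\ell\,F(\ell)+\sqrt u\,F(u)}{\sqrt\ell+\sqrt u}-F(\sqrt{\ell u})=(\sqrt u-\sqrt\ell)^2.$$
Thus, for $t+1<T$, the ratio and width of $I_{t+1}$ are at least those given by (8). Both expressions in (8) are nondecreasing in $r$ and $w$. By induction, $I_{T-1}$ has width at least $u_{T-1}-\ell_{T-1}$.

At the last step, the identity $uF(u)-\ell F(\ell)=u^2-\ell^2$ gives $\max|F|\ge u-\ell$. ∎

### B.3 Proof of Theorem 2.4

Put $X_t=Z_t$ in case (a), and $X_t=\nabla g(Z_t)$ in case (b). We first check that
$$X_{t+1}=X_t-\eta_tX_t^\sharp+\mathcal E_t,\qquad\|\mathcal E_t\|\le\frac{|\eta_t|}{100\,\sigma_{\min}(X_t)}. \tag{9}$$
In case (b), this is Lemma 2.2 combined with the hypothesis. In case (a), $(Z_tS_t)^\sharp=Z_t^\sharp S_t^{-1}$. By (2), with probability at least $1-\delta$ we have $\|S_t^{-1}-I\|\le1/100$ for all $t<T$.

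Suppose that the singular values of $X_t$ lie in $x\,[1,r]$. The scalar map $z\mapsto|z-\eta/z|$, the bound (9) and Weyl's inequality give three moves.

| Move | $r$ | $\eta_t$ | New singular values lie in |
|---|---|---|---|
| I | $r\ge4$ | $-4x^2$ | $x\,[3.96,\ r+1.04]$ |
| II | $1.3$ | $-1.3x^2$ | $x\,[2.267,\ 2.313]$ |
| III | $1.03$ | $0.75x^2$ | $x\,[0.2425,\ 0.31]$ |

Start from $[\ell,u]$, and repeat move I while the ratio exceeds $4$. Each repetition divides the ratio by at least $3$. The increments of the upper endpoint form a geometric series whose sum is at most $0.35$ times the final upper endpoint. That endpoint therefore stays $O(u)$.

One more move I, with $r=4$, brings the ratio below $1.3$. Now alternate moves II and III. Move II leaves a ratio below $1.03$, and move III leaves a ratio below $1.3$. Together they multiply $x$ by $2.267\cdot0.2425<(3/4)^2$. All intervals, and hence all step sizes, depend only on $\ell$ and $u$. ∎

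### B.4 Proof of Theorem 2.5

We use two identities of James and Stein (1961). If $x\sim N(\mu,I_d)$ with $d\ge3$, and $\mathsf P$ is Poisson with mean $|\mu|^2/2$, then
$$\mathbb E\frac1{|x|^2}=\mathbb E\frac1{d-2+2\mathsf P}\le\frac1{d-2},\qquad \mathbb E\frac{\langle\mu,x\rangle}{|x|^2}=\mathbb E\frac{|\mu|^2}{d+2\mathsf P}\ge\frac{|\mu|^2}{d+|\mu|^2}. \tag{10}$$
The last inequality is Jensen's.

Put $\upsilon=s/\sqrt b$ and $d=o-n+1$. Then $\upsilon^2d\le\nu^2$ and $d-2\ge o/2$.

Condition on $Z$ and $S$, and set $\bar Z=ZJ$ and $K=\bar Z+\upsilon\Xi$. By (1), $Y=KJ^\top$, so $Y^\sharp=K^\sharp J^{-1}$. Therefore
$$\langle Z,Y^\sharp\rangle=\operatorname{tr}\big[(J^\top J)^{-1}\bar Z^\top K^\sharp\big],\qquad\|Y^\sharp\|_F^2=\operatorname{tr}\big[(J^\top J)^{-1}(K^\top K)^{-1}\big]. \tag{11}$$

Work in singular bases of $\bar Z$, and call its singular values $z_i$. Flipping the signs of row $i$ and column $i$ together preserves the law of $K$. Hence $\mathbb E[\bar Z^\top K^\sharp]$ and $\mathbb E[(K^\top K)^{-1}]$ are diagonal.

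Let $\Pi$ project onto the $d$-dimensional orthogonal complement of the columns of $K$ other than the $i$-th. Then $K^\sharp e_i=x/|x|^2$, where $x=\Pi Ke_i$. Given $\Pi$, the vector $x$ is Gaussian with mean $z_i\Pi e_i$ and covariance $\upsilon^2\Pi$. By (10),
$$\mathbb E\big[(K^\top K)^{-1}\big]_{ii}\le\frac1{\upsilon^2(d-2)}\le\frac2{\nu^2},\qquad \mathbb E\big[\bar Z^\top K^\sharp\big]_{ii}\ge\mathbb E\frac{z_i^2}{\nu^2|\Pi e_i|^{-2}+z_i^2}. \tag{12}$$

Let $K'$ be $K$ without row $i$ and column $i$. Let $y^\top$ be row $i$ without its diagonal entry. The Sherman–Morrison formula gives
$$|\Pi e_i|^{-2}=1+y^\top(K'^\top K')^{-1}y.$$
The vector $y\sim N(0,\upsilon^2I)$ is independent of $K'$, and the first bound in (12) applies to $K'$ with the same $d$. Thus
$$\mathbb E|\Pi e_i|^{-2}\le1+\frac{n-1}{d-2}\le2.$$
By Jensen's inequality, the second expectation in (12) is at least $z_i^2/(2\nu^2+z_i^2)$.

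It follows from (11) that $\mathbb E[\langle Z,Y^\sharp\rangle\mid Z,S]\ge0$ for every $S$. With probability at least $1/2$ we have $\|S-I\|\le1/2$. On this event $\sum_iz_i^2\ge f$, so the conditional expectation is at least $\frac23f/(2\nu^2+f)$. The inverse Wishart mean gives $\mathbb E\operatorname{tr}S^{-1}=nb/(b-n-1)\le2n$. Hence
$$\mathbb E[\langle Z,Y^\sharp\rangle\mid Z]\ge\frac{\min(f,\nu^2)}{9\nu^2},\qquad\mathbb E[\|Y^\sharp\|_F^2\mid Z]\le\frac{4n}{\nu^2}.$$
By Lemma 2.2,
$$\mathbb Ef_{t+1}\le\mathbb Ef_t-\frac\eta{9\nu^2}\mathbb E\min(f_t,\nu^2)+\frac{2n\eta^2}{\nu^2}.$$
Summing over $t<T$ proves both claims. ∎

### B.5 Proof of Theorem 2.6

Put
$$\alpha=2c-1,\qquad B=H^{1/(2c)},\qquad\chi=\kappa^{(1-c)/c}.$$
Then $H=B^{1+\alpha}$ and $\kappa^{-1}I\preceq B\preceq I$.

We track a prescribed scale $x>0$, starting at $x=u$, and the matrix $N=G^\top G/x^2$. A *$\theta$-step*, for $\theta>-1$, uses $\eta=-\theta x^{2c}$ and replaces $x$ by $(1+\theta)x$. It maps $G$ to $G(I+\theta N^{-c}H)$. Consequently it maps $N$ to
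$$F_\theta(N)=\frac{N+\theta(N^{1-c}H+HN^{1-c})+\theta^2HN^{-\alpha}H}{(1+\theta)^2}. \tag{13}$$
Every $F_\theta$ fixes $B^2$. We first show how to halve $x$ while staying near this fixed point, and then how to reach it.

**Step 1: linearization.** Work in an eigenbasis of $B$, with eigenvalues $\mu_i$. Define
$$k_{ij}=\frac{\sinh(\alpha t_{ij})}{\sinh t_{ij}},\qquad t_{ij}=\log\frac{\mu_i}{\mu_j},$$
with $k_{ij}=\alpha$ when $t_{ij}=0$.

The derivative of a matrix function at a diagonal matrix acts entrywise by divided differences (Bhatia, 1997, Theorem V.3.3). For the two nonlinear terms of (13), the multipliers at $B^2$ are
$$(\mu_i^{1+\alpha}+\mu_j^{1+\alpha})\frac{\mu_i^{1-\alpha}-\mu_j^{1-\alpha}}{\mu_i^2-\mu_j^2}=1-k_{ij},\qquad (\mu_i\mu_j)^{1+\alpha}\frac{\mu_i^{-2\alpha}-\mu_j^{-2\alpha}}{\mu_i^2-\mu_j^2}=-k_{ij}.$$
Thus the derivative of $F_\theta$ multiplies entry $(i,j)$ by
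$$\frac{1-\theta k_{ij}}{1+\theta}. \tag{14}$$

Convexity of $\sinh$ on $[0,\infty)$ gives $k_{ij}\le\alpha$. For $t\ge0$, concavity gives $1-e^{-2\alpha t}\ge\alpha(1-e^{-2t})$. Therefore
$$k_{ij}\ge\alpha e^{-(1-\alpha)|t_{ij}|}\ge\alpha/\chi.$$

**Step 2: correctors and predictors.** Given $\omega>0$, choose $\theta>0$ with $\theta^2/(1+\theta)=\omega$. An *$\omega$-corrector* is a $\theta$-step followed by a $(-\theta/(1+\theta))$-step. It leaves $x$ unchanged. By (14), its multiplier is
$$1-\omega\lambda_{ij},\qquad\lambda_{ij}=k_{ij}(1+k_{ij})\in\mathcal I:=[\alpha/\chi,\,2\alpha].$$
A *predictor* is a $(-1/2)$-step. It halves $x$, and its multiplier is $2+k_{ij}\le3$.

Write $\Delta=N-B^2$. There is $K=(2\kappa)^{O_c(1)}$ with the following property. If $\|\Delta\|_F\le1/K$, then the predictor and all correctors with $\omega\le\chi/\alpha$ keep $N$ positive definite. Each differs from its linearization by at most $K\|\Delta\|_F^2$ in Frobenius norm.

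To see this, note that $F_\theta$ is a polynomial in $N$, $N^{-c}$ and $H$, and that all the steps involved have $(1+\theta)^{\pm1}\le2+\chi/\alpha$. Differentiate
$$N^{-c}=\frac{\sin\pi c}\pi\int_0^\infty t^{-c}(N+tI)^{-1}\,dt$$
on the set $\kappa^{-2}I/2\preceq N\preceq2I$. This bounds the first two derivatives of $F_\theta$ by $(2\kappa)^{O_c(1)}$ in Frobenius norm, independently of $n$. Taylor's theorem, applied twice for a corrector, gives the property.

**Step 3: a Chebyshev cycle.** Let $y$ be the decreasing affine map from $\mathcal I$ onto $[-1,1]$. Then
$$y_0:=y(0)=\frac{2\chi+1}{2\chi-1}\ge1+\frac1\chi.$$
With $\mathsf T_m$ the Chebyshev polynomials, define for $z\in[-1,1]$
$$q_{j,z}(\lambda)=\frac{\mathsf T_{2^j}(y(\lambda))-z}{\mathsf T_{2^j}(y_0)-z}.$$
Each of these is at most $2\chi$ in absolute value on $\mathcal I$. The identity $\mathsf T_{2m}=2\mathsf T_m^2-1$ gives
$$q_{j+1,z}=q_{j,z'}\,q_{j,-z'},\qquad z'=\sqrt{(1+z)/2}. \tag{15}$$

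Let $m$ be the power of two in $[3\sqrt\chi,6\sqrt\chi)$. Expand $q_{\log_2m,\,0}$ into a binary tree using (15). Its $m$ leaves have their roots in $\mathcal I$, so they have the form $1-\omega_i\lambda$ with $0<\omega_i\le\chi/\alpha$. Order them from left to right. On $\mathcal I$, in absolute value:

- their full product is at most $1/\mathsf T_m(y_0)\le2e^{-2m/\sqrt{2\chi}}<1/30$;
- any product of consecutive leaves is at most $\Gamma:=(2\chi)^{2\log_2m}$, since these leaves form a union of at most $2\log_2m$ subtrees.

A *cycle* applies the correctors $\omega_1,\dots,\omega_m$ and then one predictor. Set
$$\rho=\frac1{400mK\Gamma^3},$$
and suppose that $\|\Delta\|_F\le\rho$ at the start of a cycle.

We claim by induction that $\|\Delta\|_F\le2\Gamma\rho$ after each corrector. The linear part is at most $\Gamma\rho$. The remainders, propagated through the later linear factors, sum to at most
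$$m\,\Gamma\,K(2\Gamma\rho)^2=\rho/100.$$
This proves the claim. After all $m$ correctors,
$$\|\Delta\|_F\le\rho/30+\rho/100\le\rho/20.$$
After the predictor, $\|\Delta\|_F\le3\rho/20+K\rho^2\le\rho$.

So cycles can be repeated indefinitely. Each takes $2m+1=O(\sqrt\chi)$ steps and halves $x$. Note also that $\log(1/\rho)=O_c(\log^2(2\kappa))$.

**Step 4: reaching the path.** Suppose that
$$e^{-2d}B^2\preceq N\preceq e^{2d}B^2. \tag{16}$$
This holds initially with $d_0=1+\log(\kappa u/\ell)$.

The map $N\mapsto N^{-\alpha}$ reverses the semidefinite order, by the Löwner–Heinz theorem (Bhatia, 1997, Chapter V). For every vector $v$, we therefore have
$$e^{-\alpha d}|Bv|\le|N^{-\alpha/2}Hv|\le e^{\alpha d}|Bv|,\qquad|N^{1/2}v|\le e^d|Bv|.$$
By (13),
$$(1+\theta)\,|F_\theta(N)^{1/2}v|=|N^{1/2}v+\theta N^{-\alpha/2}Hv|.$$
The right side lies between $(\theta e^{-\alpha d}-e^d)|Bv|$ and $(\theta e^{\alpha d}+e^d)|Bv|$. Choose
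$$\theta=\frac{2e^{2d}}{(1-c)d}.$$
Using $c-\alpha=1-c$ and $e^{(1-c)d}-1\ge(1-c)d$, we get
$$\theta e^{-\alpha d}-e^d\ge(1+\theta)e^{-cd},\qquad\theta e^{\alpha d}+e^d\le(1+\theta)e^{cd}.$$
Hence (16) holds after this step with $cd$ in place of $d$.

Repeat with $d_j=c^jd_0$ until $d_j\le\rho/(4\sqrt n)$. Then
$$\|\Delta\|_F\le\sqrt n\,(e^{2d_j}-1)\le\rho.$$
This phase takes $O_c(\log d_0+\log(n/\rho))$ steps. Its final scale $\bar x$ satisfies
$$\log\frac{\bar x}u=\sum_j\log(1+\theta_j)=O_c\big(d_0+\log^2(n/\rho)\big).$$

**Step 5: counting.** Between cycles, $\|G\|\le2x$. Thus $\lceil\log_2(2\bar x/(\varepsilon u))\rceil$ cycles suffice. Each costs $O(\sqrt\chi)=O(\kappa^{(1-c)/(2c)})$ steps, which gives the stated total. All step sizes were defined from $c,n,\kappa,\ell,u$ alone. ∎

### B.6 Proof of Proposition 3.2

Zero steps change nothing. For $\eta>0$, the update
$$z\mapsto z-\eta\operatorname{sign}(z)|z|^{1-2c}$$
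has derivative greater than $1$ on each open half-line. An interval that avoids zero is therefore mapped to an interval at least as long. A nondegenerate interval that contains zero has unbounded image, and unbounded sets stay unbounded. So the image of $[\ell,u]$ at time $T$ is either unbounded or an interval of length at least $u-\ell$. ∎
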